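# Sharp Thresholds for Adaptive Simultaneous Inference in Combining Experimental and Observational Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** Observational studies can add much information to a randomized controlled trial (RCT), but their confounding bias is unknown. For a single treatment effect, Chen, Zhang and Ye (2021) showed that confidence intervals (CIs) cannot in general adapt to this bias. We determine how much of that impossibility survives when $K$ effects must be covered simultaneously. Each effect has an unbiased RCT estimate and a possibly biased observational estimate carrying $r$ times as much information. The estimates are jointly Gaussian, the two sources are independent, and the standard errors are known and common to all effects. We compare the average length of CIs that are valid for all biases with that of an oracle who knows a bound on the biases. As $K\to\infty$, the best worst-case ratio is $\max\{1,\sqrt{r+2}/2\}$ if the $K$ comparisons are independent. If their correlations are unknown, it is $1$ for $r\le1$ and $(1+r)/(2\sqrt r)$ for $r>1$. Adaptation is therefore free, down to the leading constant, exactly when $r\le 2$ in the first case and $r\le1$ in the second. The adaptive CIs have finite-sample coverage.

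*Keywords:* adaptive confidence intervals; causal inference; data integration; minimax lower bounds; simultaneous inference.

## 1 Introduction

An RCT estimates a treatment effect without confounding bias, and an observational study of the same question often estimates it with less variance. Pooling the two shortens a CI if the confounding bias is known to be small. Chen, Zhang and Ye (2021) asked what can be gained without such knowledge. They gave a point estimator that performs nearly as well as an oracle who knows a bound on the bias. They also proved that a CI valid for all biases improves on the RCT-only CI by at most a constant factor. The argument of Pratt (1961) shows that this factor is modest: the saving in expected length is at most about 15% at level 95%, and it vanishes as the level tends to one (see also Armstrong and Kolesár, 2018).

Later work has sharpened the theory of adaptive estimation (Armstrong, Kline and Sun, 2023; Chakraborty and Maity, 2026). Gains for inference have been obtained under a postulated bias bound (Lin, Bickel and Ding, 2026; Cui, Yang and Yang, 2026). When many effects are studied together, shrinkage reduces the total squared error (Rosenman et al., 2023). Closest to our setting, Ling et al. (2026) shorten CIs by learning the distribution of the biases. Their coverage guarantee is averaged over that distribution or over the effects.

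The application in Chen, Zhang and Ye (2021) itself involves a family of effects: ten trials, each paired with an emulation in claims data. Analyses of many outcomes or subgroups give much larger families. Suppose that all $K$ effects must be covered at once, for every fixed vector of biases. This appears to be the least promising case for data integration, since a Bonferroni correction pushes each level towards one.

We show that in this case a joint analysis can match the oracle, and we find exactly when. Let $r$ be the ratio of observational to RCT information. The *price of adaptation* is the smallest factor by which one procedure, valid for all biases, can stay within the oracle's minimax length for every bias bound. In a Gaussian model with known, common standard errors, we obtain two results as $K\to\infty$.

1. When the correlations between comparisons are unknown, we find the minimax length for every bias magnitude. It equals the length for an oracle who may put at most half of the weight on the observational estimate. A closed-form procedure attains it, and the price is one if and only if $r\le1$.

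2. When the comparisons are independent, the half-weight barrier can be crossed. The price is one if and only if $r\le2$, and we find its value for every $r$.

| Analysis | Limiting price of adaptation |
|---|---|
| Each comparison separately | at least $\sqrt{1+r}$ |
| Joint, unknown correlations | $1$ if $r\le1$; $\ (1+r)/(2\sqrt r)$ if $r>1$ |
| Joint, independent comparisons | $1$ if $r\le2$; $\ \sqrt{r+2}/2$ if $r>2$ |

For example, take independent comparisons with $r=2$ and biases that happen to be small. To first order, the CIs are then as short as those from trials three times as large, yet they remain valid under arbitrary bias. These results concern leading constants, so they agree with the rates of Chen, Zhang and Ye (2021). They identify the constant factor that those rates leave open.

**Notations.** We write $a\vee b=\max\{a,b\}$, $a\wedge b=\min\{a,b\}$ and $a_+=a\vee0$. The symbol $|\cdot|$ denotes the Euclidean norm or the length of an interval. The variable $Z$ is standard normal, with density $\varphi$ and distribution function $\Phi$. The letters $c,C$ denote positive absolute constants. Throughout, $K\ge2$ and $\ell=\sqrt{2\log K}$.

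## 2 Set-up

### 2.1 Two Working Models

For $j=1,\dots,K$, we observe
$$
\hat\beta_{c,j}=\beta_j+s_c\,\xi_{c,j},\qquad \hat\beta_{o,j}=\beta_j-\Delta_j+s_o\,\xi_{o,j}.
$$
Here $\beta_j$ is the effect and $\Delta_j$ is the confounding bias. The vectors $\xi_c\sim N(0,R_c)$ and $\xi_o\sim N(0,R_o)$ are independent, $R_c$ and $R_o$ are correlation matrices, and $s_c,s_o>0$ are known. Put
$$
r=s_c^2/s_o^2,\qquad \omega=r/(1+r).
$$

**Model I (Independent Comparisons).** $R_c$ and $R_o$ are the identity.

**Model C (Correlated Comparisons).** $R_c$ and $R_o$ are arbitrary and are part of the unknown parameter.

Model I is equivalent to $K$ independent copies of the Gaussian model used for the lower bounds of Chen, Zhang and Ye (2021), with its nuisance parameters known. In their notation, $4n_c^{-1}\sum_i(A_i-\frac12)(Y_i-\gamma_c^\top \mathbf X_i)$ and its observational counterpart are sufficient and exactly normal. This gives $r=n_o\sigma_c^2/(n_c\sigma_o^2)$.

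Let $\hat\beta_{w,j}=(1-w)\hat\beta_{c,j}+w\hat\beta_{o,j}$, which has variance $v_w=(1-w)^2s_c^2+w^2s_o^2$. The choice $w=\omega$ gives the precision-weighted pooled estimator. Let $\tilde\Delta_j=\hat\beta_{c,j}-\hat\beta_{o,j}$, and standardize the discrepancy and the pooled estimator as
$$
V_j=(X_j,U_j)=\Big(\frac{\sqrt\omega\,\tilde\Delta_j}{s_c},\ \frac{\hat\beta_{\omega,j}}{s_c\sqrt{1-\omega}}\Big)\sim N(\nu_j,I_2),\qquad \nu_j=(\theta_j,\mu_j).
$$
The noise $V_j-\nu_j$ is a fixed orthogonal transformation of $(\xi_{c,j},\xi_{o,j})$. The parameters are related by
$$
\theta_j=\sqrt\omega\,\Delta_j/s_c,\qquad \beta_j=s_c\Lambda(\nu_j),\qquad \Lambda(\theta,\mu)=\sqrt\omega\,\theta+\sqrt{1-\omega}\,\mu .
$$

### 2.2 Minimax Length and the Price of Adaptation

Let $\mathcal P_{\overline\Delta}$ be the set of parameters with $\max_j|\Delta_j|\le\overline\Delta$, so that $\mathcal P_\infty$ is unrestricted. Let $\mathcal I_\alpha(\mathcal P)$ contain all families $\mathsf{CI}=(\mathsf{CI}_1,\dots,\mathsf{CI}_K)$ of intervals, possibly randomized, such that
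$$
\mathbb P(\beta_j\in\mathsf{CI}_j\text{ for all }j)\ge1-\alpha\quad\text{throughout }\mathcal P .
$$
Write $\mathsf{Len}(\mathsf{CI})=K^{-1}\sum_j|\mathsf{CI}_j|$. Following Cai and Low (2004), define
$$
\mathsf{Len}^\star(\mathcal P,\mathcal P')=\inf_{\mathsf{CI}\in\mathcal I_\alpha(\mathcal P')}\ \sup_{\mathcal P}\mathbb E\,\mathsf{Len}(\mathsf{CI}),\qquad \mathsf{Len}^\star(\mathcal P)=\mathsf{Len}^\star(\mathcal P,\mathcal P).
$$
The price of adaptation is the analogue of the risk ratio of Armstrong, Kline and Sun (2023):
$$
\mathsf{Price}=\inf_{\mathsf{CI}\in\mathcal I_\alpha(\mathcal P_\infty)}\ \sup_{\overline\Delta\ge0}\ \frac{\sup_{\mathcal P_{\overline\Delta}}\mathbb E\,\mathsf{Len}(\mathsf{CI})}{\mathsf{Len}^\star(\mathcal P_{\overline\Delta})}.
$$

Limits are taken as $K\to\infty$ with $\alpha\in(0,1)$ fixed, unless stated otherwise. The $o(1)$ terms are uniform in $s_c$, $s_o$ and $\overline\Delta$, so $r$ may diverge with $K$. We use the scales
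$$
\delta=\frac{\overline\Delta}{s_c\ell}\wedge1,\qquad \rho=\sqrt\omega\,\delta,\qquad L=2(1-\alpha)s_c\ell .
$$

## 3 Two Benchmarks

### 3.1 The Oracle Intervals and Their Optimality

An oracle who knows $\overline\Delta$ can apply a Bonferroni correction to bias-aware intervals of the kind studied by Donoho (1994):
$$
\hat\beta_{w,j}\pm\Big\{w\overline\Delta+\sqrt{2v_w\log(K/\alpha)}\Big\}.\tag{1}
$$
To describe the best weight, define
$$
m_a(\delta)=\min_{0\le w\le a}\Big\{w\delta+\sqrt{(1-w)^2+w^2/r}\Big\}.
$$
The expression under the root equals $1-\omega+(w-\omega)^2/\omega$. Differentiation gives the minimizer for $a=1$ and the minimum:
$$
w^\star=\omega\Big\{1-\delta\sqrt{\tfrac{1-\omega}{1-\rho^2}}\Big\},\qquad m_1(\delta)=\Lambda\big(\rho,\sqrt{1-\rho^2}\big).\tag{2}
$$

**Theorem 1 (Minimax Length with a Known Bias Bound).** *Under either model,*
$$
\mathsf{Len}^\star(\mathcal P_{\overline\Delta})=(1+o(1))\,L\,m_1(\delta).
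$$

*Proof.* See Appendix A.2.

The function $m_1$ increases from the pooled value $\sqrt{1-\omega}$ at $\delta=0$ to the RCT-only value $1$ at $\delta=1$.

**Remark 1.** The factor $1-\alpha$ in $L$ is an artifact of expected length. Take intervals of simultaneous level $1-1/\ell$ and, with independent probability $\alpha-1/\ell$, replace all of them by single points. The level is still at least $1-\alpha$, and the expected length is multiplied by $1-\alpha+o(1)$. We use this device only to match lower bounds. It is available to oracle and adaptive procedures alike, and it cancels from the price.

### 3.2 Separate Analyses

The impossibility result for one effect takes the following form in our setting.

**Proposition 1 (No Gain from Separate Analyses).** *Under Model I, suppose that $\mathsf{CI}\in\mathcal I_\alpha(\mathcal P_\infty)$ and that each $\mathsf{CI}_j$ is a function of $(\hat\beta_{c,j},\hat\beta_{o,j})$ alone. Then $\mathbb E\,\mathsf{Len}(\mathsf{CI})\ge(2-o(1))s_c\ell$ at every parameter value.*

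*Proof.* See Appendix A.3.

To first order, this is the length of the RCT-only Bonferroni intervals. The gains below therefore require the comparisons to be analysed together.

## 4 Correlated Comparisons

### 4.1 Adaptation via Mirrored Errors

Condition on the observational estimates. The error vector of the simple average $\hat\beta_{1/2}$ then has the same distribution as the observable vector $-\tilde\Delta/2$, because the two differ only in the sign of the RCT noise. This holds whatever the biases are. For $w\le1/2$, the identity $(1-w)^2=w^2+(1-2w)$ gives more generally
$$
\hat\beta_w-\beta\ \overset d=\ -w\tilde\Delta+\sqrt{1-2w}\;s_c\,\xi_c',\tag{3}
$$
where $\xi'_c$ is an independent copy of $\xi_c$.

We can thus estimate an upper bound on the expected maximal error and add a concentration remainder, in the manner of Arlot, Blanchard and Roquain (2010). Let $J=\lceil\ell\rceil$ and $\lambda_w=\sqrt{2\log(2K)/v_w}$, and put
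$$
T_w=\frac1{\lambda_w}\log\sum_{j=1}^K2\cosh(\lambda_ww\tilde\Delta_j)+\frac{\lambda_w(1-2w)s_c^2}{2}+s_c\sqrt{2\log(J/\alpha)}.
$$
Let $\hat w$ minimize $T_w$ over $w\in\{i/(2J):i=0,\dots,J-1\}$. The *mirror intervals* are $\hat\beta_{\hat w,j}\pm T_{\hat w}$.

**Theorem 2 (Performance of the Mirror Intervals).** *Under Model C, for every $K\geq 2$ and $\alpha\in(0,1)$, the mirror intervals belong to $\mathcal I_\alpha(\mathcal P_\infty)$. For every $\overline\Delta$,*
$$
\sup_{\mathcal P_{\overline\Delta}}\mathbb E\,T_{\hat w}\le s_c\sqrt{2\log(2K)}\,\Big\{m_{1/2}(\delta)+\frac1{2J}\Big\}+s_c\sqrt{2\log(J/\alpha)}.
$$

*Proof.* See Appendix A.4.

The coverage statement uses nothing about the observational estimates except their independence from the RCT.

### 4.2 Can More Than Half of the Weight Be Borrowed?

The restriction $w\le1/2$ comes from (3), so it might seem specific to this construction. The next theorem shows that no procedure, linear or not, can avoid its cost.

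**Theorem 3 (Minimax Adaptive Length under Unknown Correlations).** *Under Model C,*
$$
\mathsf{Len}^\star(\mathcal P_{\overline\Delta},\mathcal P_\infty)=(1+o(1))\,L\,m_{1/2}(\delta),
$$
*and one procedure attains this length for all $\overline\Delta$. Moreover,*
$$
\mathsf{Price}=(1+o(1))\times\begin{cases}1,&r\le1,\\ (1+r)/(2\sqrt r),&r>1.\end{cases}
$$

*Proof.* See Appendix A.5.

The objective defining $m_a$ is convex in $w$, and its derivative at $w=1/2$ is $(\rho+1-2\omega)/\sqrt\omega$. Hence
$$
m_{1/2}(\delta)=\begin{cases}m_1(\delta),&\rho\ge2\omega-1,\\[2pt] (1+\rho)/(2\sqrt\omega),&\rho<2\omega-1.\end{cases}\tag{4}
$$
This gives the full phase diagram. Not knowing the bias bound costs nothing to first order exactly when $\delta\ge(r-1)/\sqrt{r(r+1)}$.

## 5 Independent Comparisons

### 5.1 Adaptation via Certified Bonferroni Weights

The variable $\exp(-|V_j-\nu_j|^2/2)$ is uniform on $(0,1)$. For any positive function $\Psi$, we may therefore give comparison $j$ the share $\Psi(\theta_j)/\sum_k\Psi(\theta_k)$ of the error probability. Acceptance regions whose shape depends on the parameter appear in Benjamini and Stark (1996) and Zrnic and Fithian (2024). We replace the unknown sum by an upper confidence bound, in the spirit of Berger and Boos (1994).

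The difficulty is the choice of $\Psi$. It should grow quickly beyond the range of the true biases, so that large biases are easy to reject. Its sum must also be estimable, however the true biases are arranged within their range. The growth we need is described by the continuous function
$$
q(d)=\begin{cases}1,&d\le0,\\ d^2+(1-\sqrt2\,d)^2,&0\le d\le d_0,\\ \tfrac12-d^2,&d_0\le d\le\tfrac12,\\ (1-d)_+^2,&d\ge\tfrac12,\end{cases}\qquad d_0=\frac1{\sqrt8}.
$$
For $d_0\le d\le 1$, this is the detection boundary for sparse normal mixtures (Ingster, 1997; Donoho and Jin, 2004). That boundary concerns a background of means equal to zero. The next lemma reaches it when the background means are arbitrary nonpositive numbers.

**Lemma 1 (An Estimable Weight Function).** *For each $K\ge2$ there is an explicit function $\psi:\mathbb R\to[-\frac12,\frac12]$ such that $\Psi(\theta)=\mathbb E\,\psi(\theta+Z)$ satisfies*

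*(a) $\Psi(\theta)\ge c\,\ell^{-3}K^{-q(\theta/\ell)}$ for all $\theta$;*

*(b) $\Psi(\theta)+\mathbb E\,\psi^2(\theta+Z)\le C/K$ for all $\theta\le0$.*

*Proof.* See Appendix A.6.

Let $\mathcal B=\{-1,1\}\times\{0,1,\dots,\lceil2\ell\rceil\}$ and $\gamma=\alpha/(2\,\#\mathcal B+1)$. For $(\sigma,b)\in\mathcal B$, put
$$
\hat W_{\sigma,b}=\sum_{k=1}^K(\psi+\psi^2)(\sigma X_k-b)+\log(1/\gamma).
$$
Let $\mathcal R_j$ be the set of $\nu=(\theta,\mu)$ satisfying
$$
e^{-|V_j-\nu|^2/2}\ge\frac\gamma K\qquad\text{and}\qquad \hat W_{\sigma,b}\,e^{-|V_j-\nu|^2/2}\ge\gamma\,\Psi(\sigma\theta-b)\quad\text{for all }(\sigma,b)\in\mathcal B.\tag{5}
$$
The *certified interval* $\mathsf{CI}_j$ is the convex hull of $s_c\Lambda(\mathcal R_j)$. An empty interval has length zero. Define
$$
\kappa=\sqrt{1-\omega}\ \vee\ \tfrac12\sqrt{2-\omega}.
$$

**Theorem 4 (Performance of the Certified Intervals).** *Under Model I, for every $K\ge2$ and $\alpha\in(0,1)$, the certified intervals belong to $\mathcal I_\alpha(\mathcal P_\infty)$. Uniformly in $j$, $\overline\Delta$ and $\alpha\ge1/\ell$,*
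$$
\sup_{\mathcal P_{\overline\Delta}}\mathbb E|\mathsf{CI}_j|\le2s_c\ell\,\big\{m_1(\delta)+\kappa-\sqrt{1-\omega}+o(1)\big\}.
$$

*Proof.* See Appendix A.7.

The excess $\kappa-\sqrt{1-\omega}$ vanishes exactly when $\omega\le2/3$, that is, when $r\le2$. In that range one procedure matches the oracle for every bias bound.

### 5.2 Is the Threshold Sharp?

The following intuition underlies the lower bound. Almost $K^{1/2-t^2}$ comparisons can carry a standardized bias $t\ell$ without being detected. If $2t^2+z^2<1/2$, some of them have noise close to $-(t,z)\ell$. In those comparisons the two studies agree, although both are off by $s_c\ell\,\Lambda(t,z)$. They look like all the other comparisons, so nearly every interval must allow for this error. The supremum of $\Lambda$ over the ellipse is $\frac12\sqrt{2-\omega}$.

**Theorem 5 (Price of Adaptation under Independence).** *Under Model I, whenever $\delta\to0$,*
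$$
\mathsf{Len}^\star(\mathcal P_{\overline\Delta},\mathcal P_\infty)=(1+o(1))\,L\,\kappa .
$$
*Moreover,*
$$
\mathsf{Price}=(1+o(1))\Big(1\vee\frac{\sqrt{r+2}}2\Big).
$$

*Proof.* See Appendix A.8.

When the biases are small, the observational studies thus multiply the effective trial size by $\kappa^{-2}=(1+r)\wedge\{4(1+r)/(2+r)\}$. The first two trials' worth of observational information counts in full. All further observational data together add at most one more trial's worth.

## 6 Discussion

For many simultaneous Gaussian comparisons, inference can adapt fully to unknown confounding up to a sharp information ratio. That ratio is two under independence and one under unknown correlations. In both models the price is asymptotic to $\sqrt r/2$ for large $r$, so the order-wise barrier of Chen, Zhang and Ye (2021) persists. Our least favourable priors use only biases up to $s_c\ell$. The lower bounds therefore hold even if coverage is required only for those biases.

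The results have three limitations. First, they concern large $K$. The relative remainder in Theorem 2 is of order $\sqrt{\log\log K/\log K}$, and we claim no improvement for a family of ten trials. Second, we assume exact normality and known, common standard errors. Third, under Model I with $r>2$, we determine the price but not the adaptive length at every intermediate value of $\delta$.

## Appendix A: Technical Proofs

### A.1 A Reduction for the Lower Bounds

In each lower bound we fix $\varepsilon\in(0,1)$, let $K\to\infty$, and then let $\varepsilon\to0$.

**Lemma 2.** *Draw the parameter from a prior on $\mathcal P$ and the data from the model. Let $\mathcal G$ be an auxiliary variable given which the pairs $(\beta_j,V_j)$ are independent and identically distributed. For a given $\beta_0>0$, call $j$ ambiguous if*
$$
\mathbb P(\beta_j=\beta_0\mid V_j,\mathcal G)\wedge\mathbb P(\beta_j=-\beta_0\mid V_j,\mathcal G)\ge K^{-1+\varepsilon/2}.
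$$
*Suppose each $j$ is ambiguous with probability $1-o(1)$. Then every $\mathsf{CI}\in\mathcal I_\alpha(\mathcal P)$ satisfies $\mathsf{Len}(\mathsf{CI})\ge(2-o(1))\beta_0$ with marginal probability at least $1-\alpha-o(1)$.*

*Proof.* Let $N$ count the ambiguous $j$ whose interval omits $\beta_0$ or $-\beta_0$. Given the data, $\mathcal G$ and any randomization, the $\beta_j$ are independent. The conditional probability of simultaneous coverage is therefore at most $\exp(-NK^{-1+\varepsilon/2})$. Averaging gives
$$
1-\alpha\le\mathbb P(N\le K^{1-\varepsilon/4})+\exp(-K^{\varepsilon/4}).
$$
By Markov's inequality, all but $o(K)$ indices are ambiguous with probability $1-o(1)$. On the intersection of the two events, all but $o(K)$ intervals contain $[-\beta_0,\beta_0]$. ∎

To check ambiguity we use the following consequence of Bayes' rule. In a mixture of normal laws with common covariance $\tau^2I_2$, a component with weight $\pi$ and mean $a$ has posterior probability at least
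$$
\pi\exp\{-|V-a|^2/(2\tau^2)\}.\tag{6}
$$

### A.2 Proof of Theorem 1

The intervals (1) are valid under any correlations, by a union bound. Taking $w=w^\star$ and using Remark 1 proves the upper bound.

For the lower bound, take identity correlations and $v=(1-\varepsilon)\ell(\rho,\sqrt{1-\rho^2})$. Let the $\nu_j$ be independent, equal to $v$ and $-v$ with probability $1/\ell$ each, and zero otherwise. This prior is supported on $\mathcal P_{\overline\Delta}$.

We have $|V_j|\le\sqrt\ell$ with probability $1-o(1)$. In that case (6) gives each of $\pm v$ a posterior probability of at least $K^{-(1-\varepsilon)^2-o(1)}$. Lemma 2 applies with trivial $\mathcal G$ and $\beta_0=s_c\Lambda(v)=(1-\varepsilon)s_c\ell\,m_1(\delta)$. ∎

### A.3 Proof of Proposition 1

Let $\alpha_j$ be the supremum of the non-coverage probability of $\mathsf{CI}_j$. Independence gives $\prod_j(1-\alpha_j)\ge1-\alpha$, so $\sum_j\alpha_j\le-\log(1-\alpha)$. All but $o(K)$ indices therefore have $\alpha_j\le\ell/K$.

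For such an index we follow Pratt (1961). Adding $us_c$ to both $\beta_j$ and $\Delta_j$ changes only the mean of $\hat\beta_{c,j}$. By the Neyman–Pearson lemma,
$$
\mathbb P(\beta_j+us_c\in\mathsf{CI}_j)\ge\Phi(z-|u|),\qquad z=\Phi^{-1}(1-\ell/K)=(1-o(1))\ell .
$$
Integrating over $u$ gives $\mathbb E|\mathsf{CI}_j|\ge2s_c\,\mathbb E(z-Z)_+\ge2s_cz$. ∎

### A.4 Proof of Theorem 2

We use Gaussian concentration (Boucheron, Lugosi and Massart, 2013, Theorem 5.6): an $s$-Lipschitz function of a standard normal vector exceeds its mean by more than $su$ with probability at most $e^{-u^2/2}$.

**Coverage.** Fix a grid point $w$ and write $\lambda=\lambda_w$. Let $F(x)=\lambda^{-1}\log\sum_j2\cosh(\lambda x_j)$. This function is even, dominates $\|x\|_\infty$, and is 1-Lipschitz for $\|\cdot\|_\infty$.

Condition on $\hat\beta_o$ and put $e=\hat\beta_o-\beta$. Then
$$
\hat\beta_w-\beta=we+(1-w)s_c\xi_c,\qquad -w\tilde\Delta=we-ws_c\xi_c,
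$$
which proves (3). Apply Jensen's inequality to the expectation over $\xi_c'$, whose coordinates are standard normal. This yields, conditionally on $\hat\beta_o$,
$$
\mathbb E\|\hat\beta_w-\beta\|_\infty\le\mathbb E\,F(w\tilde\Delta)+\lambda(1-2w)s_c^2/2 .
$$

Write $\xi_c=R_c^{1/2}\zeta$ with $\zeta$ standard normal. The rows of $R_c^{1/2}$ have unit norm. Hence $\|\hat\beta_w-\beta\|_\infty-F(w\tilde\Delta)$ is a Lipschitz function of $\zeta$ with constant $(1-w)s_c+ws_c=s_c$. Concentration gives $\mathbb P(\|\hat\beta_w-\beta\|_\infty>T_w)\le\alpha/J$. A union bound over the grid proves coverage.

**Length.** On $\mathcal P_{\overline\Delta}$, Jensen's inequality gives
$$
\mathbb E\,F(w\tilde\Delta)\le\lambda^{-1}\log(2K)+w\overline\Delta+\lambda w^2(s_c^2+s_o^2)/2 .
$$
Since $w^2(s_c^2+s_o^2)+(1-2w)s_c^2=v_w$, we obtain
$$
\mathbb E\,T_w\le w\overline\Delta+\sqrt{2v_w\log(2K)}+s_c\sqrt{2\log(J/\alpha)}.
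$$
If $\delta=1$, take $w=0$. Otherwise, round the minimizer defining $m_{1/2}(\delta)$ down to the grid, which increases the objective by at most $1/(2J)$. The claim follows from $\mathbb E\,T_{\hat w}\le\min_w\mathbb E\,T_w$. ∎

### A.5 Proof of Theorem 3

Note that $m_{1/2}\ge1/2$. The upper bound follows from Theorem 2 and Remark 1, with a procedure that does not depend on $\overline\Delta$.

If $\rho\ge2\omega-1$, the lower bound follows from (4) and Theorem 1. Otherwise put
$$
d=\frac{2\omega-1-\rho}{2\omega}\in(0,\tfrac12),\qquad (t,z)=(1-d)\big(2\omega-1,\ 2\sqrt{\omega(1-\omega)}\big).
$$
Direct calculation gives
$$
t=\rho+d,\qquad |(t,z)|=1-d,\qquad \Lambda(t,z)=\frac{1+\rho}{2\sqrt\omega}=m_{1/2}(\delta).
$$
If $d\le\varepsilon$, then $m_{1/2}(\delta)\le\Lambda(\rho,z)+\varepsilon\le m_1(\delta)+\varepsilon$, and Theorem 1 again suffices. Assume from now on that $d>\varepsilon$.

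**The two priors.** We hide the additional bias in a common noise factor. The covariance is that of a two-level random energy model (Derrida, 1985), with unknown block membership.

Let $M=\lceil K^d\rceil$. Give each comparison an independent label $k_j$, uniform on $\{\pm1,\dots,\pm M\}$, and let
$$
V_j=\nu_j+\sqrt d\,G_{k_j}+\sqrt{1-d}\,E_j,
$$
where all $G_k$ and $E_j$ are independent $N(0,I_2)$ vectors. Given the labels, this is Model C with $R_c=R_o$. The correlation is $d$ within a block and zero between blocks.

Under the *null prior*, the $\nu_j$ are independent of each other and of the labels. They equal $\pm(1-\varepsilon)\ell(\rho,z)$ with probability $1/\ell$ each and are zero otherwise. This prior is supported on $\mathcal P_{\overline\Delta}$.

Under the *alternative prior*, we also draw a uniform positive label $I_+$ and a uniform negative label $I_-$. We then add $\pm(1-\varepsilon)d\ell$ to $\theta_j$ whenever $k_j=I_\pm$.

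**The priors are indistinguishable.** For the data, the added bias has the same effect as shifting the first coordinate of $G_{I_\pm}$ by $\pm u$, where
$$
u=(1-\varepsilon)\sqrt d\,\ell\le(1-\varepsilon)\sqrt{2\log M}.
$$
For either sign, the likelihood ratio of the $M$ factors has the form $M^{-1}\sum_{k\le M}e^{uZ_k-u^2/2}$, with independent standard normal $Z_k$.

Restrict each summand to the event $Z_k\le u+\sqrt u$. The restricted summand has mean $\Phi(\sqrt u)\to1$ and second moment at most $e^{u^2/2+u^{3/2}}=o(M)$. The discarded part has mean $o(1)$. The likelihood ratio therefore tends to one in $L^1$. By data processing, the two marginal laws of the data have total variation distance $o(1)$.

**Most indices are ambiguous.** Work under the alternative prior, with $\mathcal G=((G_k)_k,I_+,I_-)$. Given $\mathcal G$, the pairs $(\nu_j,V_j)$ are independent and identically distributed.

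Let $v=(1-\varepsilon)\ell(t,z)$. Since $t=\rho+d$, each of the events $\{k_j=I_\pm,\ \nu_j=\pm v\}$ has conditional probability at least $1/(2M\ell)$. With probability $1-o(1)$, all of $|V_j|$, $|G_{I_+}|$ and $|G_{I_-}|$ are at most $\sqrt\ell$. In that case (6) gives each event a posterior probability of at least
$$
\frac1{2M\ell}\exp\Big\{-\frac{(|v|+2\sqrt\ell)^2}{2(1-d)}\Big\}=K^{-d-(1-\varepsilon)^2(1-d)-o(1)}\ge K^{-1+\varepsilon/2}.
$$
The last step uses $d<1/2$.

Lemma 2 applies with $\beta_0=(1-\varepsilon)s_c\ell\,m_{1/2}(\delta)$. Its conclusion transfers to the null prior by the total variation bound. This proves the lower bound.

**Finishing the proof.** By Theorem 1 and the bounds above,
$$
\mathsf{Price}=(1+o(1))\sup_{0\le\delta\le1}m_{1/2}(\delta)/m_1(\delta).
$$
The difference $m_{1/2}-m_1$ is nonnegative and has derivative $(w^\star\wedge\frac12)-w^\star\le0$, while $m_1$ is nondecreasing. The supremum is therefore attained at $\delta=0$. By (2) and (4), it equals $1$ for $r\le1$, and $1/\{2\sqrt{\omega(1-\omega)}\}=(1+r)/(2\sqrt r)$ for $r>1$. ∎

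### A.6 Proof of Lemma 1

We construct an entire function with the required growth, find an unbiased estimator of it, and truncate that estimator.

**Step 1: three inequalities.** For $u=x+iy\in\mathbb C$, let $S(u)=|\mathrm{Re}\sqrt{5u(6-u)}|$. We claim that
$$
\begin{aligned}
S(u)&\le4+x_+^2+y^2&&\text{for all }u,\\
S(u)&\le4+y^2/2&&\text{if }|y|\ge4,\\
S(x)&\ge8x-3x^2=4+x^2-4(x-1)^2&&\text{if }0\le x\le3 .
\end{aligned}\tag{7}
$$
The third follows from $5x(6-x)-(8x-3x^2)^2=3x(x-1)^2(10-3x)$.

For complex $\zeta$ and $R>0$, the inequality $|\mathrm{Re}\sqrt\zeta|\le R$ is equivalent to $\mathrm{Re}\,\zeta+(\mathrm{Im}\,\zeta)^2/(4R^2)\le R^2$. Put $P=5x(6-x)\le45$. Then $S(u)\le R$ is equivalent to
$$
P+5y^2+5y^2(45-P)/R^2\le R^2 .
$$
The left side is nondecreasing in $P$ when $R^2\ge5y^2$. Replacing $P$ by $45$ shows that $S(u)^2\le45+5y^2$, which implies the second inequality in (7).

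If $x\le0$, take $R=4+y^2$, so that $R^2\ge16y^2$. Since $P\le0$, the left side is at most $5y^2+225/16\le R^2$. This proves the first inequality for $x\le0$.

If $x\ge0$, put $a=|u|$. We have $|6-u|\le(25+|6-u|^2)/10=(61-12x+a^2)/10$ and $-x^2\le1-2x$. Hence
$$
S(u)^2=\tfrac52\big(a|6-u|+6x-2x^2+a^2\big)\le\tfrac14a^3+\tfrac52a^2+\tfrac{61}4a+5+(5-3a)x .
$$
For $a\le5/3$, the right side is largest at $x=a$. There it falls short of $(4+a^2)^2$ by $(a-1)^2(a^2+\frac74a+11)\ge0$. For $a>5/3$, it is largest at $x=0$. There it falls short by $a^3(a-\frac14)+(\frac{11}2a^2-\frac{61}4a+11)$, which is positive because the quadratic has negative discriminant. This completes the proof of (7).

**Step 2: an entire function.** With $u=\sqrt8\,z/\ell$, define
$$
g_0(z)=K^{-1}\Big[1+\cosh\Big\{\frac{\ell^2}{16}\sqrt{5u(6-u)}\Big\}\Big].
$$
This is built from $\cos\sqrt{z^2-a^2}$, the classical band-limited analogue of a Chebyshev polynomial. It is entire of exponential type, nonnegative on $\mathbb R$, and at most $2/K$ on $(-\infty,0]$. Since $e^{\ell^2/4}=K^{1/2}$, the inequalities (7) give
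$$
\begin{aligned}
|g_0(x+iy)|&\le2K^{-1/2}e^{(x_+^2+y^2)/2}&&\text{for all }x,y,\\
|g_0(x+iy)|&\le2K^{-1/2}e^{y^2/4}&&\text{if }|y|\ge\sqrt2\,\ell,\\
g_0(x)&\ge\tfrac12K^{-1/2}e^{x^2/2-2(x-d_0\ell)^2}&&\text{if }0\le x\le\ell .
\end{aligned}\tag{8}
$$

Now let
$$
g(z)=K^{-1}+\sum_{k=0}^{\lfloor\ell\rfloor}g_0(z-k)\,e^{kz-k^2/2}.
$$
With $B=12\ell^2$, this function satisfies
$$
\begin{aligned}
g(x)&\le C\ell/K&&\text{if }x\le0,\\
g(x)&\ge cK^{-q(x/\ell)}&&\text{if }x\le\ell/2,\\
\mathbb E|g(x+iZ)|&\le BK^{-1/2}e^{x_+^2/2}&&\text{for all }x .
\end{aligned}\tag{9}
$$
The first bound is immediate. For the second, use the constant term when $x\le0$. Use (8) with the term $k=0$ when $0\le x\le d_0\ell$, and with the term $k=\lfloor x-d_0\ell\rfloor$ when $d_0\ell\le x\le\ell/2$.

For the third bound, note that $(x-k)_+^2/2+kx-k^2/2\le x_+^2/2$ for $k\ge0$. Split the expectation at $|Z|=\sqrt2\,\ell$ and apply (8). Each term of the sum then contributes at most $2(2\ell/\sqrt\pi+\sqrt2)K^{-1/2}e^{x_+^2/2}$.

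**Step 3: an unbiased estimator.** Define the real function $h(x)=\mathbb E\,g(x+iZ)$, the standard unbiased estimator of an entire function of a normal mean (see Stefanski, 1989). If $Z'$ is an independent copy of $Z$, then $Z'+iZ$ is rotation invariant. The mean value property gives $\mathbb E\,h(\theta+Z')=g(\theta)$.

For $x>0$, write
$$
h(x)=\frac1{i\sqrt{2\pi}}\int_{\mathrm{Re}\,z=x}g(z)\,e^{(z-x)^2/2}\,dz .
$$
As $g$ has exponential type, the contour can be moved to $\mathrm{Re}\,z=x/2$. This gives $|h(x)|\le e^{x^2/8}\,\mathbb E|g(x/2+iZ)|$. Combining with (9), which also covers $x\le0$ directly, we get
$$
|h(x)|\le B\,e^{(x_+^2-\ell^2)/4}\qquad\text{for all }x.\tag{10}
$$

**Step 4: truncation.** Let $A=4(1+\ell)B$ and
$$
\psi(x)=\frac{h(x)}{4A}\,\mathbf 1\{x\le\ell\}+\frac14\,\mathbf 1\{x>\ell\}+\frac1{4K}.
$$
By (10), $|\psi|\le1/2$. Writing $x=\ell+y$, we also have
$$
|h(x)|\,\varphi(x-\theta)\le B\,\varphi(\ell-\theta)\,e^{y(\theta-\ell/2)-y^2/4}.
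$$
Integrate this over $x>\ell$ if $\theta\le\ell/2$, and over $x\le\ell$ if $\theta>\ell/2$. In both cases the result is at most $2B\varphi(\ell-\theta)$.

For $\theta\le0$ we have $\varphi(\ell-\theta)\le1/K$. For $\theta\ge0$, Mills' inequality $\Phi(-a)\ge\varphi(a)/(1+a)$, $a\ge0$, gives $\varphi(\ell-\theta)\le(1+\ell)\Phi(\theta-\ell)$. It follows that
$$
\Psi(\theta)=\frac{g(\theta)}{4A}\,\mathbf 1\{\theta\le\ell/2\}+a_\theta\big\{\Phi(\theta-\ell)+K^{-1}\big\}\quad\text{for some }a_\theta\in[\tfrac18,\tfrac38].
$$
Part (a) now follows from (9) for $\theta\le\ell/2$ and from Mills' inequality for $\theta>\ell/2$.

For $\theta\le0$, the same display and $\Phi(-\ell)\le1/K$ give $\Psi(\theta)\le C/K$. In addition, (10) gives
$$
\mathbb E\big[h^2(\theta+Z)\,\mathbf 1\{\theta+Z\le\ell\}\big]\le B^2(1+\ell)/K .
$$
Hence $\mathbb E\,\psi^2(\theta+Z)\le C/K$, which proves (b). ∎

### A.7 Proof of Theorem 4

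We begin with a geometric lemma. Let
$$
H(p)=\max\{\Lambda(t,z):t^2+z^2\le1,\ |t|\le p\}.
$$
The function $H$ is 1-Lipschitz. Since $\rho\le\sqrt\omega$, we have $H(\rho)=m_1(\delta)$ by (2).

**Lemma 3.** *For $|x|\le p\le3$ and $\eta\ge0$, let*
$$
\mathcal S_\eta=\{(t,z):(t-x)^2+z^2\le q(|t|-p)+\eta\}.
$$
*As $\eta\to0$, uniformly in $x$, $p$ and $\omega\in[0,1]$,*
$$
\max_{\mathcal S_\eta}\Lambda-\min_{\mathcal S_\eta}\Lambda\le2\{H(p)+\kappa-\sqrt{1-\omega}\}+o(1).
$$

*Proof.* All variables range over a compact set and all functions involved are continuous. It therefore suffices to treat $\eta=0$.

We first show that
$$
d\ge0,\quad y\ge0,\quad d^2+y^2\le q(d)\quad\Longrightarrow\quad\Lambda(d,y)\le\kappa.\tag{11}
$$
The case $d>1/2$ cannot occur. If $d_0\le d\le1/2$, then $2d^2+y^2\le1/2$, and Cauchy–Schwarz gives $\Lambda(d,y)\le\frac12\sqrt{2-\omega}$. If $d\le d_0$, then $y\le1-\sqrt2\,d$. The point then lies below the segment joining $(0,1)$ and $(d_0,\frac12)$, and $\Lambda\le\kappa$ at both endpoints. This proves (11).

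Let $\mathcal O=\{(t,z):(t-x)^2+z^2\le1,\ |t|\le p\}$. Half the difference of two points of $\mathcal O$ is feasible for $H(p)$. Hence the range of $\Lambda$ on $\mathcal O$ has length at most $2H(p)$.

Take $(t,z)\in\mathcal S_0$. If $|t|\le p$, the point lies in $\mathcal O$. If $t<-p$, then $(-p,z)\in\mathcal O$ and $\Lambda(t,z)\le\Lambda(-p,z)$.

If $t>p$, put $d=t-p$, $a=p-x\ge0$ and $y=\sqrt{z^2+a^2}$. Then $d^2+y^2\le q(d)\le1$. The function $y\mapsto y-\sqrt{y^2-a^2}$ is nonincreasing, so $|z|\le y-1+\sqrt{1-a^2}$. By (11),
$$
\Lambda(t,z)\le\Lambda\big(p,\sqrt{1-a^2}\big)+\kappa-\sqrt{1-\omega},
$$
and $(p,\sqrt{1-a^2})\in\mathcal O$.

Thus $\max_{\mathcal S_0}\Lambda\le\max_{\mathcal O}\Lambda+\kappa-\sqrt{1-\omega}$. The minimum is treated symmetrically. ∎

**Coverage.** Let $W_{\sigma,b}=\sum_k\Psi(\sigma\theta_k-b)$. For $|y|\le1/2$ we have $e^{-y-y^2}\le1-y$. By independence,
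$$
\mathbb E\exp\Big\{-\sum_k(\psi+\psi^2)(\sigma X_k-b)\Big\}\le\prod_k\{1-\Psi(\sigma\theta_k-b)\}\le e^{-W_{\sigma,b}}.
$$
Markov's inequality gives $\mathbb P(\hat W_{\sigma,b}<W_{\sigma,b})\le\gamma$.

Each $p_j=e^{-|V_j-\nu_j|^2/2}$ is uniform. So the event that $p_j<\gamma\Psi(\sigma\theta_j-b)/W_{\sigma,b}$ for some $j$ has probability at most $\gamma$. The same holds for the event that $p_j<\gamma/K$ for some $j$. Outside these $2\,\#\mathcal B+1$ events, $\nu_j\in\mathcal R_j$ for all $j$. Their total probability is at most $\alpha$.

**Length.** The first constraint in (5) always gives
$$
|\mathsf{CI}_j|\le2s_c\sqrt{2\log(K/\gamma)}=(2+o(1))s_c\ell.\tag{12}
$$
This settles the case $\delta=1$.

If $\delta<1$, then $\max_k|\theta_k|\le\rho\ell$. Take $b=\lceil\rho\ell+\sqrt\ell\rceil\le\lceil2\ell\rceil$. By Lemma 1, the sums defining $\hat W_{1,b}$ and $\hat W_{-1,b}$ have means and variances bounded by an absolute constant. Hence, with probability $1-o(1)$,
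$$
\hat W_{1,b}\vee\hat W_{-1,b}\le\ell+\log(1/\gamma)\qquad\text{and}\qquad|X_j|\le b .
$$

On this event, (5) and Lemma 1(a) imply that every $\nu=(\theta,\mu)\in\mathcal R_j$ satisfies
$$
|V_j-\nu|^2\le\ell^2\,q\big((|\theta|-b)/\ell\big)+O(\log\ell).
$$
So $(\theta,\mu-U_j)/\ell$ lies in $\mathcal S_\eta$, with $x=X_j/\ell$, $p=b/\ell=\rho+o(1)$ and $\eta=o(1)$. Lemma 3 gives the claimed bound on this event. By (12), its complement contributes $o(s_c\ell)$ to the expectation. ∎

### A.8 Proof of Theorem 5

**Lower bound.** By monotonicity it suffices to take $\overline\Delta=0$. Theorem 1 gives the bound $(1-o(1))L\sqrt{1-\omega}$. For the other term in $\kappa$, put
$$
(t,z)=\frac{(\sqrt\omega/2,\ \sqrt{1-\omega})}{\sqrt{2-\omega}},\qquad v=(v_1,v_2)=(1-\varepsilon)\ell\,(t,z).
$$
Then $2t^2+z^2=1/2$ and $\Lambda(t,z)=\frac12\sqrt{2-\omega}$.

We use two priors under which all coordinates are independent. Under both, $\mu_j$ equals $\pm v_2$ with probability $1/\ell$ each and is zero otherwise. Under the null prior, $\theta_j=0$. Under the alternative prior, $\theta_j$ equals $\pm v_1$ with probability
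$$
\pi=\ell^{-1}K^{-1/2}e^{-v_1^2/2}
$$
each and is zero otherwise.

The $\chi^2$ divergence between the two laws of one $V_j$ is $4\pi^2\{\cosh(v_1^2)-1\}\le4/(\ell^2K)$. For the whole sample it is at most $e^{4/\ell^2}-1$. The total variation distance is therefore $o(1)$.

Under the alternative prior, $|V_j|\le\sqrt\ell$ with probability $1-o(1)$. In that case (6) gives each of $\pm v$ a posterior probability of at least
$$
\frac\pi\ell\,e^{-(|v|+\sqrt\ell)^2/2}=K^{-1/2-(1-\varepsilon)^2(2t^2+z^2)-o(1)}\ge K^{-1+\varepsilon/2}.
$$
Apply Lemma 2 with trivial $\mathcal G$ and $\beta_0=s_c\Lambda(v)$, and transfer its conclusion to the null prior. This gives
$$
\mathsf{Len}^\star(\mathcal P_0,\mathcal P_\infty)\ge(1-o(1))\,L\,\kappa .
$$

**Finishing the proof.** We have $\kappa\ge1/2$ and $\sqrt{1-\omega}\le m_1(\delta)\le\sqrt{1-\omega}+\delta$. Theorem 4 and Remark 1 therefore give the matching upper bound when $\delta\to0$.

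Together with Theorem 1, they also give
$$
\mathsf{Price}\le(1+o(1))\sup_{0\le\delta\le1}\frac{m_1(\delta)+\kappa-\sqrt{1-\omega}+o(1)}{m_1(\delta)}\le(1+o(1))\frac{\kappa}{\sqrt{1-\omega}}.
$$
The lower bound at $\overline\Delta=0$ gives the reverse inequality. Finally, $(2-\omega)/(1-\omega)=r+2$, so $\kappa/\sqrt{1-\omega}=1\vee\frac12\sqrt{r+2}$. ∎
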